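# Global Stabilization of a Rigid Body Payload Carried by Quadrotors on Continuum Cables That May Go Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A rigid body is suspended from quadrotors by heavy, undamped continuum cables that may bend through any angle and go slack. The attachment points are not collinear, and the desired mass center lies below a positively weighted average of them. The cables have large axial stiffness and small positive bending stiffness. For known masses and no disturbances, a switching controller with bounded thrust and unconstrained moments is constructed from the motion of the quadrotors alone, including their accelerations. Weak solutions exist for all initial states of finite energy, and along each of them the payload and the cable shapes converge to the desired hanging equilibrium. If the cables are attached to the quadrotors through stiff viscoelastic mounts, the energy decays exponentially, with constants that stay uniform as the cables become inextensible and perfectly flexible. The main tool is a nonlinear observability inequality that remains valid while a cable is slack.*

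## Nomenclature

| Symbol | Meaning |
|---|---|
| $i=0$; $i=1,\dots,n$ | Payload; quadrotors and cables |
| $m_i,\ J_i$ | Mass and inertia matrix |
| $x_i,\ R_i,\ \Omega_i$ | Position, attitude, body angular velocity |
| $f_i,\ M_i$ | Thrust magnitude and control moment |
| $\rho_i$ | Attachment point in the payload frame |
| $r_i(s,t),\ N_i(s,t)$ | Position and internal force of a cable |
| $L_i,\ \mu_i,\ k_i,\ \beta_i$ | Length, density, axial and bending stiffness |
| $e,\ g$ | Upward unit vector, gravitational acceleration |

## 1 Introduction

A team of quadrotors can lift a load that is too large for one vehicle. After a collision or an abrupt maneuver, the cables may fold, fall and snap taut while the load tumbles. A basic question is whether feedback can recover from every such state.

Much of the literature removes this behavior from the model by treating each cable as a massless taut rod, as in [2]. Goodarzi and Lee [1] identified that assumption as a limitation and replaced each cable by a chain of rigid links. Their stability proof rests on a linearization and is local. Differential flatness of chain models was established in [3], and a passivity-based design for two robots carrying a beam was given in [4]. A recent study [5] admits slack cables, but its practical stability result assumes that slack intervals are short and infrequent.

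For continuum cables, exponential stabilization is known for the small-angle heavy chain with a payload [6], and at any prescribed rate without one [7]. Lyapunov designs exist for three-dimensional strings under tension [8], and geometrically exact beams have been stabilized for small data [9]. Slack is a different obstacle. The wave speed in a slack part of a string is zero, so energy stored there need not travel to the actuated end. Bending restores propagation, but this effect disappears as the bending stiffness tends to zero.

This paper treats the system of [1] with continuum cables and data of any size, under the assumptions in the abstract. The contributions are as follows.

1. The energy of a cable, slack or taut, is shown to be observable from the force and velocity at its upper end, up to a small term at the lower end. The constants do not depend on either stiffness.
2. A controller that measures neither the payload nor the cables drives the payload and the cable shapes to the target from every state of finite energy. No physical damping is needed.
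3. With viscoelastic mounts, convergence is exponential in energy, uniformly in the two stiffnesses of the cables.

To our knowledge, no earlier stabilization theorem covers continuum cables with unrestricted slack.

Several ingredients are borrowed. The two multipliers are nonlinear versions of classical ones for wave equations [10]. Potential shaping with a position filter comes from robot control [11], and switching between warped potentials is due to Mayhew and Teel [12]. The attitude loop combines geometric tracking [13] with a shifted reference [14]. Weak limit sets are used as in Ball and Slemrod [15].

Section 2 gives the model. Sections 3 and 4 construct the controller, and the main result is Proposition 5. All proofs are in the appendices.

## 2 Problem Formulation

All quantities are nondimensional. We write $\hat ab=a\times b$, so that $\dot R_i=R_i\hat\Omega_i$. The desired position of the payload is $x_{0_d}$ and its desired attitude is $I$.

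**Assumption 1.** The points $\rho_1,\rho_2,\rho_3$ are not collinear. There are $\theta_i>0$ and $h>0$ with $\sum\theta_i=1$ and $\sum\theta_i\rho_i=he$.

The numerical examples of [1] satisfy this assumption with $\theta_i=1/4$.

### 2.1 Lagrangian

The $i$-th cable is a curve $r_i(s,t)\in\mathbb R^3$, $0\le s\le L_i$, with $r_i(0,t)=x_0+R_0\rho_i$. The index is dropped when one cable is considered, and subscripts $s,t$ denote derivatives. Each cable adds
$$\int_0^L\Big(\frac\mu2|r_t|^2-W(r_s)-\frac\beta2|r_{ss}|^2-\mu g\,e\cdot r\Big)ds,\qquad W(p)=\frac k2(|p|-1)_+^2,\tag{1}$$
to the Lagrangian of the $n+1$ rigid bodies. As in the relaxed theory of strings [16], compression costs no axial energy. The cable is slack where $|r_s|\le1$.

Two ways of attaching the upper ends are considered.

- **(R) Rigid mounts:** $r_i(L_i)=x_i$. We then put $1/k_m=0$ and omit all mount terms.
- **(V) Viscoelastic mounts:** $N_i(L_i)=(k_m+c_m\frac d{dt})(x_i-r_i(L_i))$, with $k_m,c_m>0$.

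Let $d_i$ be $x_i-r_i(L_i)$ minus its equilibrium value $(\theta_im_0+\mu_iL_i)ge/k_m$.

### 2.2 Euler–Lagrange Equations

Put $V=(\dot x_0,\Omega_0)$, $\mathbf M=\mathrm{diag}(m_0I,J_0)$ and $(\mathbf BV)_i=\dot x_0+R_0(\Omega_0\times\rho_i)$. By Assumption 1, $\mathbf B(R_0)$ has a smooth left inverse $\mathbf B^+$. The equations of motion are
$$\mu r_{tt}=N_s-\mu ge,\qquad N=\nabla W(r_s)-\beta r_{sss},\qquad r_{ss}|_{s=0,L}=0,\tag{2}$$
$$\mathbf M\dot V+(m_0ge,\ \Omega_0\times J_0\Omega_0)=\mathbf B^T(N_i(0))_{i=1}^n,\tag{3}$$
$$m_i\ddot x_i=u_i-m_ige-N_i(L_i),\qquad u_i=f_iR_ie,\tag{4}$$
$$J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i.\tag{5}$$

A *finite-energy state* has $(r,r_t)\in H^2\times L^2$ for each cable and satisfies the position constraints. A *solution* is a weakly continuous curve of such states, with $d_i\in H^1_{loc}$, that satisfies the equations in distributions. Here (2) means that, for all $z\in H^2$,
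$$\frac d{dt}\int\mu r_t\cdot z+\int\big(\nabla W(r_s)\cdot z_s+\beta r_{ss}\cdot z_{ss}+\mu ge\cdot z\big)=N(L)\cdot z(L)-N(0)\cdot z(0).\tag{6}$$
Let $E_m$ be the sum of the kinetic, elastic and gravitational energies of (2)–(4). For initial value problems we also require $\limsup_{t\downarrow0}E_m(t)\le E_m(0)$. Write $x=(x_1,\dots,x_n)$.

**Proposition 1.** *Fix $k_i,\beta_i>0$ and consider (2)–(4) with bounded inputs $u_i$.*

*(i) Every solution satisfies, in distributions,*
$$\dot E_m=\sum u_i\cdot\dot x_i-c_m\sum|\dot d_i|^2.\tag{7}$$

*(ii) On a compact time interval, a bounded sequence of solutions with uniformly convergent inputs has a subsequence converging to a solution. Uniformly in time, $r$ converges in $C^1$, $r_t$ converges weakly in $L^2$, and $x,\dot x,x_0,R_0,V$ converge.*

*(iii) Suppose $u$ is a bounded, locally Lipschitz function of $(t,x,\zeta)$, where $\dot\zeta=\dot x-\zeta$. Then a global solution exists for every finite-energy initial state.*

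*Proof.* See Appendix A.

Energies are identified below with the representatives given by (7). These equal the actual values almost everywhere, and bound them everywhere by lower semicontinuity. Uniqueness is not asserted, and all results apply to every solution.

## 3 Control System Design for Simplified Dynamic Model

In this section $u_i$ is regarded as a free input.

### 3.1 Control Problem Formulation

Let $\delta_*=\frac12m_0g\min\theta_i$, and fix $\beta_*\in(0,1]$ with $\mu_ig\sqrt{\beta_*}\le\delta_*/2$ for all $i$. From now on $k_i\ge1$ and $0<\beta_i\le\beta_*$. Except in Appendix A, the constants $c,C$ and those in $O(\cdot)$ are independent of $k_i$, $\beta_i$ and the solution. Any dependence on an energy bound is stated.

Suppose an extra force $\delta$, $|\delta|\le\delta_*$, acts on the top of a cable. With $\ell=\sqrt{\beta/k}$, define a reference shape by
$$\begin{gathered}\bar N=(\theta m_0+\mu s)ge+\delta,\qquad q=\bar N/|\bar N|,\qquad \bar p=(1+T/k)\,q,\\ T=|\bar N|+T_b,\qquad T_b=-\mu g\ell\,\frac{\sinh((s-L/2)/\ell)}{\cosh(L/2\ell)}.\end{gathered}\tag{8}$$
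For $\delta=0$ write $p^*=\bar p$. Then $r_s=p^*$ is an exact vertical equilibrium of (2), with $N=\bar N$. The desired equilibrium consists of these shapes together with $x_0=x_{0_d}$, $R_0=I$ and
$$x_{i_d}=x_{0_d}+\rho_i+\int p_i^*\,ds+\frac{(\theta_im_0+\mu_iL_i)g}{k_m}e,\qquad u_{i_d}=(m_i+\mu_iL_i+\theta_im_0)ge.$$
The energy of a cable relative to (8) is
$$E^\delta=\int\Big(\frac\mu2|r_t|^2+\mathcal H+\frac\beta2|w_s|^2\Big)ds,\tag{9}$$
where $w=r_s-\bar p$ and $\mathcal H=W(r_s)-W(\bar p)-Tq\cdot w$.

### 3.2 Observability of a Slack Cable

**Proposition 2.** *Let $r$ solve (2), with $r_t(0)$, $r_t(L)$ and $N(L)$ locally square integrable in time. Let $\delta(t)$ be $C^1$ with $|\delta|\le\delta_*$.*

*(i) For each $\vartheta>0$ there are $C,\beta_0>0$ and a functional $Q$, with $|Q|\le CE^\delta$, such that for $\beta\le\beta_0$*
$$\dot Q\le-\tfrac12E^\delta+\vartheta|r_t(0)|^2+C\Big(|r_t(L)|^2+|N(L)-\bar N(L)|^2+(1+E^\delta)|\dot\delta|^2+\beta|\delta|^2\Big).\tag{10}$$

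*(ii) There is a functional $Q'$, with $|Q'|\le CE^0$, such that for $\beta\le\beta_*$*
$$\dot Q'\le-E^0+C\big(1+|r_t(L)|^2+|N(L)|^2\big).\tag{11}$$

*Proof.* See Appendix B.

Neither inequality assumes a bound on the energy or a lower bound on the tension.

### 3.3 Switching Control System

Let $b_j=\rho_1-\rho_{j+1}$ for $j=1,2$. Label the cables so that the horizontal part $b_1^\perp$ of $b_1$ is nonzero. Define
$$\bar x=\frac1n\sum(x_i-x_{i_d}),\qquad z_j=b_j+(x_1-x_{1_d})-(x_{j+1}-x_{(j+1)_d}).$$
When the cables and mounts have their equilibrium shapes, $z_j=R_0b_j$. The formation therefore serves as an estimate of the payload attitude.

The potential depends on a mode $\nu\in\{-1,1\}$ and has three parts.

- *Position.* Let $\Phi(y)=k_x(\sqrt{1+|y|^2}-1)$, where $0<k_x\le\delta_*/2$.
- *Yaw.* Let $\psi(z)$ be the angle about $e$ from $b_1^\perp$ to $z^\perp$, and let $\Upsilon_\nu(\psi)=1-\cos(\psi+\frac\nu2(1-\cos\psi))$. Fix $0\le\Psi_\nu\in C_c^\infty(\mathbb R^3)$ equal to $\Upsilon_\nu\circ\psi$ near the circle $\{Rb_1:Re=e\}$.
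- *Inversion.* Fix $0\le\chi\in C_c^\infty(\mathbb R^6)$ equal to one near $\{(Rb_1,Rb_2):Re=-e\}$ and to zero near the disjoint set $\{(Rb_1,Rb_2):Re=e\}$. Let $C_\chi$ bound $|e\cdot(z_1+b_1)|$ on its support.

For a small gain $\eta>0$, set
$$U_\nu(x)=\Phi(\bar x)+\eta^3\Psi_\nu(z_1)+\eta\,\chi(z_1,z_2)\big(C_\chi-\nu\,e\cdot(z_1+b_1)\big)\ge0.\tag{12}$$
The ideal thrust of the $i$-th quadrotor is
$$A_i=u_{i_d}+\delta_i-\nabla\Phi(\zeta_i),\qquad \delta_i=-\nabla_{x_i}U_\nu,\qquad\dot\zeta_i=\dot x_i-\zeta_i.\tag{13}$$
For small $\eta$ we have $|\delta_i|\le\delta_*$ and $A_i\cdot e>0$. The mode is reversed whenever $U_\nu-U_{-\nu}\ge\eta^3/2$, including at the initial time. Hence, at all times,
$$U_\nu(x)-U_{-\nu}(x)\le\eta^3/2.\tag{14}$$

Integration by parts and Assumption 1 show that $E_m-\sum u_{i_d}\cdot x_i+U_\nu+\sum\Phi(\zeta_i)$ differs by a constant from
$$E=\tfrac12V\cdot\mathbf MV+m_0gh(1-e\cdot R_0e)+U_\nu+\sum\Big(E_i^0+\frac{m_i}2|\dot x_i|^2+\frac{k_m}2|d_i|^2+\Phi(\zeta_i)\Big).\tag{15}$$
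Each switch lowers $E$ by at least $\eta^3/2$. If $u_i=A_i+\Delta_i$, then between switches (7) gives
$$\dot E=-D+\sum\Delta_i\cdot\dot x_i,\qquad D=\sum\big(c_m|\dot d_i|^2+\zeta_i\cdot\nabla\Phi(\zeta_i)\big).\tag{16}$$

From here on, (8) is evaluated at $\delta=\delta_i$. Put
$$E_c=\sum E_i^{\delta_i},\qquad X=|x-x_d|+|x_0-x_{0_d}|+\|R_0-I\|,\qquad\lambda_i(\delta)=\int(\bar p_i-p_i^*)\,ds+\frac\delta{k_m}.$$
The failure of static balance is measured by $\Gamma=(\mathcal W,\Gamma_1,\dots,\Gamma_n)$, where
$$\begin{aligned}\mathcal W&=\Big(\sum\delta_i,\ R_0^T\big[m_0gh\,R_0e\times e+\sum R_0\rho_i\times\delta_i\big]\Big),\\ \Gamma_i&=(x_i-x_{i_d})-(x_0-x_{0_d})-(R_0-I)\rho_i-\lambda_i(\delta_i).\end{aligned}\tag{17}$$

**Proposition 3.** *There are $k_0\ge1$ and $\eta_0>0$ such that the following holds for $k_i,k_m\ge k_0$ and $0<\eta\le\eta_0$. For each $\bar E$ there is $C$ such that, whenever $E\le\bar E$:*

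*(i) $C^{-1}E\le X^2+|V|^2+E_c+|\dot x|^2+|d|^2+|\zeta|^2\le CE$;*

*(ii) condition (14) implies $X\le C|\Gamma|$.*

*Proof.* See Appendix C.

The next result bounds the whole energy by quantities at the quadrotors. Define
$$\tilde N_i=N_i(L_i)-\bar N_i(L_i),\qquad Z=|\dot x|^2+|\dot d|^2+|\zeta|^2+|\tilde N|^2.\tag{18}$$

**Proposition 4.** *Take the parameters of Proposition 3. Consider a solution on an interval where $\nu$ is constant, (14) holds and $Z$ is locally integrable.*

*(i) There is $E_*$ such that every $\bar E$ admits a time $t_*(\bar E)\ge1$ with the following property. If the interval has length $t_*$, and on it $E\le\bar E$, $\sup E-\inf E\le1$ and $\int Z\le1$, then $E\le E_*$ on it.*

*(ii) For each $\bar E$ there are $\beta_0,c,C>0$ and a functional $\mathcal Q$ such that, if $\beta_i\le\beta_0$ and $E\le\bar E$, then $|\mathcal Q|\le CE$ and $\dot{\mathcal Q}\le-cE+CZ$.*

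*Proof.* See Appendix D.

## 4 Control System Design for the Full Dynamic Model

The thrust must now be directed by the attitude. Let $R_{i_c}$ be the smallest rotation taking $e$ to $A_i/|A_i|$. It is a smooth function of $A_i$.

Let $t_0=0$, and let $t_1<t_2<\cdots$ be the subsequent switching times. At $t_j$, choose $\xi_i(t_j)$ with $|\xi_i(t_j)|\le\pi$, and $\dot\xi_i(t_j)$, so that
$$R_{i_d}=R_{i_c}\exp\hat\xi_i$$
has the current attitude and angular velocity of the quadrotor. This is possible because the exponential map on that ball is onto and has an invertible differential. Until the next switch, continue $\xi_i$ as the cubic reaching $\xi_i=\dot\xi_i=0$ at $t_j+2^{-j}$, and as zero afterward. We call $[t_j,t_j+2^{-j}]$ a *maneuver*.

With $e_{R_i}=\frac12(R_{i_d}^TR_i-R_i^TR_{i_d})^\vee$, $e_{\Omega_i}=\Omega_i-R_i^TR_{i_d}\Omega_{i_d}$ and any $k_R,k_\Omega>0$, set
$$f_i=|A_i|,\qquad M_i=\Omega_i\times J_i\Omega_i+J_i\frac d{dt}\big(R_i^TR_{i_d}\Omega_{i_d}\big)-k_Re_{R_i}-k_\Omega e_{\Omega_i}.\tag{19}$$
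These inputs use only the states and accelerations of the quadrotors. In case (V), $\ddot x$ and $M_i$ are locally square integrable. In case (R), $\dot x$ is continuous, and (5) and (19) are read in time-integrated form.

Let $\mathcal E=E+\sum_{i\ge1}(\|R_i-I\|^2+|\Omega_i|^2)$.

**Proposition 5 (Main result).** *Let Assumption 1 hold, and fix $0<k_x\le\delta_*/2$ and $0<\eta\le\eta_0$. In case (V), also fix $k_m\ge k_0$ and any $c_m>0$. There is $\beta_0>0$ such that the following holds for all $k_i\ge k_0$ and $0<\beta_i\le\beta_0$.*

*The system (2)–(5) with the controller (13), (19) has a global solution from every finite-energy state. Every solution switches finitely often, and $\mathcal E(t)\le C\mathcal E(0)$ if $\mathcal E(0)$ is small. Moreover:*

*(R) With rigid mounts, along every solution the positions, attitudes and velocities of the payload and the quadrotors converge to their desired values. For each cable, $r_s\to p^*$ uniformly and $r_t\to0$ weakly in $L^2$. In particular, all cables are taut after a finite time.*

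*(V) With viscoelastic mounts, there is $c_*>0$, and for each $\mathcal E_0$ there is $C(\mathcal E_0)$, such that every solution with $\mathcal E(0)\le\mathcal E_0$ satisfies*
$$\mathcal E(t)\le C(\mathcal E_0)\exp(-c_*t)\,\mathcal E(0).\tag{20}$$
*Neither $c_*$ nor $C(\mathcal E_0)$ depends on $k_i$ or $\beta_i$.*

*Proof.* See Appendix E.

The thrust magnitude stays within $2k_x+O(\eta)$ of its hover value, so any positive thrust margin suffices.

Estimate (20) also survives the limit $k_i\to\infty$, $\beta_i\to0$. For bounded $\mathcal E(0)$, formula (22) below bounds $r_s$ and $r_t$ in $L^2$ and gives $\|(|r_s|-1)_+\|_{L^2}=O(k^{-1/2})$. A subsequence therefore converges locally uniformly to a motion with $|r_s|\le1$. Along that motion, $X^2+\sum(\|r_t\|_{L^2}^2+\|r_s-e\|_{L^2}^2)$ decays at the rate $c_*$.

## 5 Conclusions

Slack does not prevent global stabilization of a suspended rigid body. Although a slack string carries no waves, it has excess gravitational energy, and a weighted virial identity makes that energy visible at the quadrotor. Combined with a two-mode potential, this gives convergence from every finite-energy state, and a uniform exponential rate when the mounts are viscoelastic.

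For rigid mounts, decay of the full energy is not proved. A uniform rate is not expected there, in view of results on linear beams with a tip mass [17]. Unknown disturbances and limits on the control moments are not treated.

## Appendix A: Proof for Proposition 1

Testing (6) with affine functions shows that the quantities
$$N(L)-\frac d{dt}\int\mu\frac sL\,r_t,\qquad N(0)+\frac d{dt}\int\mu\Big(1-\frac sL\Big)r_t\tag{21}$$
are locally bounded. The end forces are thus derivatives of locally bounded functions, and the product in (3) is defined.

### A.1 Energy Identity

Let a superscript $\epsilon$ denote mollification in time. The function $\nabla W(r_s)$ is locally bounded in $H^1$, since $\nabla W$ is Lipschitz. By (6), $r^\epsilon$ is smooth in time with values in $H^4$. It satisfies (2) with the force
$$N^\epsilon=\nabla W(r^\epsilon_s)-\beta r^\epsilon_{sss}+\gamma^\epsilon,\qquad\gamma^\epsilon=(\nabla W(r_s))^\epsilon-\nabla W(r_s^\epsilon),$$
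whose traces are the mollified end forces. By interpolation $r_s$ is jointly continuous. Hence $\gamma^\epsilon\to0$ locally uniformly, and $\gamma^\epsilon_s\rightharpoonup0$ in $L^2_{loc}$.

The energy of $r^\epsilon$ has derivative
$$\big[(N^\epsilon-\gamma^\epsilon)\cdot r_t^\epsilon\big]_0^L+\int\gamma_s^\epsilon\cdot r_t^\epsilon.$$
The terms in $\gamma^\epsilon$ vanish in the limit, because $r_t^\epsilon$ and both end velocities converge strongly in $L^2_{loc}$. The term at $s=L$ is evaluated by mollifying the linear equation (4) and the mount law.

At $s=0$, put $\mathbf N=(N_i(0))_i$. The power leaving the cables differs from the power entering the mollified equation (3) by
$$\mathbf N^\epsilon\cdot\big[(\mathbf BV)^\epsilon-\mathbf BV^\epsilon\big]+\big[\mathbf B^T\mathbf N^\epsilon-(\mathbf B^T\mathbf N)^\epsilon\big]\cdot V^\epsilon.$$
The first bracket is $O(\epsilon)$, while $\epsilon\mathbf N^\epsilon\to0$ in $L^2_{loc}$. The second bracket tends to zero by Friedrichs' lemma [18]: if $a$ is Lipschitz and $G\in L^2$, then $a\dot G^\epsilon-(a\dot G)^\epsilon\to0$ in $L^2_{loc}$. Adding the energy balances gives (7).

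### A.2 Compactness

The curves $r$ are bounded in $H^2$ and uniformly Lipschitz in time in $L^2$. They are therefore precompact in $C_tC^1_s$.

For a polynomial $z$ vanishing at both ends, (6) makes $\int r_t\cdot z$ uniformly Lipschitz. By density, $r_t$ is weakly equicontinuous in $L^2$. Substituting (21) into (3) and (4) now shows that $V$ and $\dot x$ are equicontinuous. The Arzelà–Ascoli theorem gives the stated convergences. Then $\nabla W(r_s)$ converges uniformly and $\mathbf B$ converges in $C^1$, so the limit solves the equations.

### A.3 Existence

Restrict each $r$ to polynomials in $s$ of degree at most $m$, retaining the end constraints. Approximate the initial data in $H^2\times L^2$ by polynomials compatible with the position and velocity constraints. The resulting finite-dimensional Lagrangian system satisfies (7), and it satisfies (6) for polynomials of degree at most $m$.

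Gronwall's inequality bounds its solutions on compact intervals, uniformly in $m$. The argument of A.2 gives a limit, which satisfies (6) for all $z\in H^2$ by density. Lower semicontinuity gives $E_m(t)\le E_m(0)+Ct$ for small $t$. ∎

## Appendix B: Proof for Proposition 2

### B.1 Reference Shape

We have $|T_b|\le\mu g\ell$, $|\partial_sT_b|\le\mu g$ and $\ell^2\partial_s^2T_b=T_b$, with $\partial_sT_b=-\mu g$ at both ends. Consequently $\delta_*/2\le T\le C$ and $|T_s|\le C$. The vector $q$ is smooth in $(s,\delta)$, and its $s$-derivatives are $O(|\delta|)$. Both $\partial_\delta\bar p$ and $\partial_\delta\bar p_s$ are bounded.

Since $|\bar N|_s=\mu g\,e\cdot q$, we have $\bar p_s=O(|\delta|)$ at both ends. The same holds for $w_s$ there. The static residual is
$$\Xi:=Tq-\beta\bar p_{ss}-\bar N=-\beta\Big(\frac{|\bar N|_{ss}}kq+\frac{2T_s}kq_s+\Big(1+\frac Tk\Big)q_{ss}\Big).$$
Using $\beta T_{ss}/k=T_b+O(\beta)$, we obtain $|\Xi|+|\Xi_s|\le C\sqrt\beta\,|\delta|$.

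### B.2 Identities Valid in Slack and Taut Regions

Let $\tau=r_s/\max(1,|r_s|)$ and $S=\nabla W(r_s)-Tq$. Then $r_s=\tau+\nabla W(r_s)/k$ and $W=|\nabla W|^2/2k$. It follows that
$$w=\tau-q+\frac Sk,\qquad\mathcal H=\frac{|S|^2}{2k}+T(1-q\cdot\tau),\qquad S\cdot w-\mathcal H=\frac{|S|^2}{2k}+\nabla W(r_s)\cdot(\tau-q).\tag{22}$$
The last term is nonnegative, and $2(1-q\cdot\tau)=|\tau-q|^2+1-|\tau|^2$. Therefore
$$\mathcal H\ge c|w|^2,\qquad S\cdot w-\mathcal H\ge\max(0,\mathcal H-C),\qquad E^\delta\le C\big(E^{\delta'}+|\delta-\delta'|^2\big).\tag{23}$$

Let $a=q\times q_s$, so that $q_s=\hat aq$. Differentiating $\mathcal H$ gives
$$\mathcal H_s=S\cdot w_s+\big(S\cdot\hat a\bar p-T\hat aq\cdot w\big)+T_s\,q\cdot(S/k-w).$$
Because $\nabla W(r_s)$ is parallel to $r_s$, and $\bar p$ to $q$, the middle term equals $-S\cdot\hat aw$. Hence
$$\mathcal H_s=S\cdot w_s-S\cdot\hat aw+T_s(1-q\cdot\tau).\tag{24}$$

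Put $v=r_t$ and $\sigma=S-\beta w_{ss}$. Then $N-\bar N=\sigma+\Xi$, and
$$\mu v_t=\sigma_s+\Xi_s,\qquad w_t=v_s-\bar p_t.$$
With $\mathcal F=\frac\mu2|v|^2+\sigma\cdot w-\mathcal H+\frac\beta2|w_s|^2$, equation (24) yields
$$\partial_t(\mu v\cdot w)=\mathcal F_s-S\cdot\hat aw+T_s(1-q\cdot\tau)+\Xi_s\cdot w-\mu v\cdot\bar p_t.\tag{25}$$

These computations, and those below, are carried out on $r^\epsilon$ from A.1, with $\Xi+\gamma^\epsilon$ in place of $\Xi$. The extra terms contain either $\gamma^\epsilon(L)$, or $\gamma_s^\epsilon$ paired with a strongly convergent function. They vanish as $\epsilon\to0$, so the final inequalities hold in distributions.

### B.3 The Multiplier

For a large constant $\kappa$, define
$$\alpha=\exp(\kappa s),\qquad\varphi=\frac{14}\kappa(\alpha-1),\qquad G=\alpha I-\varphi\hat a,\qquad Y=\int_0^sGw,$$
$$Q=\int\mu v\cdot(\varphi w+Y)\,ds.$$
By (23), $|Q|\le CE^\delta$. The part $\alpha I$ of $G$ controls $\mathcal H$ in slack regions. The skew part cancels the term $S\cdot\hat aw$ in (25), which the energy does not bound uniformly in $k$.

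Use (25) and $\int_0^sGv_s=Gv-v(0)-\int_0^sG_sv$. After this cancellation,
$$\begin{aligned}\dot Q={}&\varphi(L)\mathcal F(L)+\sigma(L)\cdot Y(L)\\&-6\int\alpha\mu|v|^2-\int\mu v\cdot\Big(v(0)+\int_0^sG_sv\Big)\\&-\int\alpha\big(\mathcal H+15(S\cdot w-\mathcal H)\big)+\int\varphi T_s(1-q\cdot\tau)\\&-7\beta\int\alpha|w_s|^2+\beta\int w_{ss}\cdot(15\alpha I-\varphi\hat a)w+\mathcal R.\end{aligned}\tag{26}$$
Here $\mathcal R$ collects the terms in $\Xi_s$, $\bar p_t$ and $G_t$. With $C$ depending on $\kappa$,
$$|\mathcal R|\le C\big(\sqrt\beta|\delta|+|\dot\delta|\big)\sqrt{E^\delta}+C|\dot\delta|E^\delta.$$

Choose $\kappa$, independently of $k$ and $\beta$, so large that
$$\|G_s\|\le2\kappa\alpha,\qquad\varphi|T_s|\le\alpha T/4,\qquad\mu/4\kappa\le\vartheta.$$
We estimate the four lines of (26) in turn.

*First line.* By (23), $\sigma\cdot w-\mathcal H\le C|\sigma|^2$ and $|Y(L)|\le C\sqrt{E^\delta}$. The line is at most
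$$C\big(|v(L)|^2+|\sigma(L)|^2+\beta|\delta|^2+|\sigma(L)|\sqrt{E^\delta}\big),$$
where $|\sigma(L)|\le|N(L)-\bar N(L)|+C\sqrt\beta|\delta|$.

*Second line.* Young's convolution inequality, with the kernel $2\kappa\exp(-\kappa s/2)$, gives
$$\int|v|\int_0^s|G_sv|\le4\int\alpha|v|^2.$$
Also $|v(0)|\int|v|\le\int\alpha|v|^2+|v(0)|^2/4\kappa$. The line is at most $-\int\alpha\mu|v|^2+\vartheta|v(0)|^2$.

*Third line.* By (22) and (23), it is at most $-\frac34\int\alpha\mathcal H$.

*Fourth line.* Integrate by parts. Use $w_s=O(|\delta|)$ at the ends and $\|w\|_\infty\le C\sqrt{E^\delta/\beta}$. Apart from $\mathcal R$, the line is at most
$$-22\beta\int\alpha|w_s|^2+C\sqrt\beta\,E^\delta+C\sqrt\beta\,|\delta|\sqrt{E^\delta}.$$

The negative terms total at most $-\frac34E^\delta$. Take $\beta_0$ with $C\sqrt{\beta_0}\le1/8$ and apply Young's inequality to the remaining products. This proves (10).

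For (11), take $\delta=0$, so that $a=\Xi=0$ and $w_s=0$ at the ends. Let $Q'=\int s\mu v\cdot w$. By (25), $\dot Q'\le L\mathcal F(L)-\int\mathcal F+C$. By (23),
$$\int\mathcal F=\int\Big(\frac\mu2|v|^2+S\cdot w-\mathcal H+\frac{3\beta}2|w_s|^2\Big)\ge E^0-C.$$
The term $\mathcal F(L)$ is bounded as before. ∎

## Appendix C: Proof for Proposition 3

Write $R=R_0$. The constraints give
$$(x_i-x_{i_d})-(x_0-x_{0_d})-(R-I)\rho_i=\int(\partial_sr_i-p_i^*)+d_i,\qquad\Gamma_i=\int w_i+d_i-\frac{\delta_i}{k_m}.\tag{27}$$

### C.1 Equivalence of Energies

The potential $U_\nu$ has a bounded Hessian and vanishes with its gradient at $x_d$. Thus $U_\nu\le CX^2$ and $|\delta_i|\le CX$. In view of (23), part (i) reduces to $X^2\le CE$.

The first expression in (27) is $O(\sqrt E)$, so $X$ is bounded when $E\le\bar E$. It therefore suffices to treat small $E$. Then $\bar x$, $Re-e$ and $z_1-Rb_1$ are $O(\sqrt E)$. The only zero of $\Upsilon_\nu$ is a nondegenerate minimum at $0$, so $\psi(z_1)=O(\sqrt E)$. Hence $R$ is within $O(\sqrt E)$ of a rotation about $e$ through an angle $O(\sqrt E)$. Averaging (27) over $i$ bounds $x_0-x_{0_d}$, and (27) then bounds $x-x_d$.

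### C.2 Approximate Equilibria

Since $X$ is bounded, it suffices to prove (ii) for small $|\Gamma|$. In particular, assume $|\Gamma|\le\eta^3$. Until $\eta$ is fixed, constants are also independent of $\eta$, $k_x$ and $k_m\ge1$.

The maps $\lambda_i$ are uniformly Lipschitz, and $\lambda_i(\delta)=(L_i/k_i+1/k_m)\delta$ for vertical $\delta$. Let $F_j=-\partial(U_\nu-\Phi(\bar x))/\partial z_j$, which is $O(\eta)$. Since $\sum\delta_i=-\nabla\Phi(\bar x)$, we have $|\nabla\Phi(\bar x)|\le|\Gamma|$. Up to $O(|\Gamma|)$, the forces $\delta_1,\delta_2,\delta_3$ equal $F_1+F_2,-F_1,-F_2$, and the others vanish. Thus (17) gives
$$m_0gh\,Re\times e+Rb_1\times F_1+Rb_2\times F_2=O(|\Gamma|),\tag{28}$$
$$z_j=Rb_j+\lambda_1(\delta_1)-\lambda_{j+1}(\delta_{j+1})+O(|\Gamma|).\tag{29}$$
It follows that $Re=\pm e+O(\eta)$ and $z_j=Rb_j+O(\eta)$.

*Inverted payload.* For small $\eta$, $\chi=1$ near $(z_1,z_2)$. Hence $F_1=\nu\eta e+O(\eta^3)$ and $F_2=0$. Put $\eta'=\eta/m_0gh$. Equation (28) becomes $R(e+\nu\eta'b_1)\times e=O(\eta^3)$, so
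$$R^Te=-e-\nu\eta'b_1^\perp+O(\eta^2).$$
The forces $\delta_1,\delta_2$ are vertical up to $O(\eta^3)$. Therefore (29) gives
$$\nu\,e\cdot(z_1+b_1)=-\eta'|b_1^\perp|^2+O(\eta^2+\eta/k_0).$$
Consequently
$$U_\nu-U_{-\nu}=\frac{2|b_1^\perp|^2}{m_0gh}\,\eta^2+O(\eta^3+\eta^2/k_0).$$
For large $k_0$ and small $\eta$, this contradicts (14).

*Upright payload.* Now $\chi=0$ near $(z_1,z_2)$. Hence $F_2=0$ and $F_1=-\eta^3\Upsilon_\nu'(\psi)\,e\times z_1/|z_1^\perp|^2$. The vertical component of (28) reads
$$\eta^3\Upsilon_\nu'(\psi)(1+O(\eta))=O(|\Gamma|).$$
Fix a small $\eta$. Then $\Upsilon_\nu'(\psi)=O(|\Gamma|)$.

The map $\psi\mapsto\psi+\frac\nu2(1-\cos\psi)$ is a diffeomorphism of the circle. So $\Upsilon_\nu$ has exactly two critical points, both nondegenerate: the minimum at $0$, and a maximum with $|\psi-\pi|\le1$. At the maximum,
$$\Upsilon_\nu-\Upsilon_{-\nu}=1-\cos(1-\cos\psi)\ge1-\cos\tfrac32>\tfrac12,$$
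so (14) excludes a neighborhood of it.

Therefore $\psi$, $\bar x$ and all $\delta_i$ are $O(|\Gamma|)$. By (28) and (29), so are $Re-e$ and $z_1-Rb_1$. As in C.1, $R-I=O(|\Gamma|)$, and (17) gives $X=O(|\Gamma|)$. ∎

## Appendix D: Proof for Proposition 4

Let $\tilde d_i=d_i-\delta_i/k_m$. It vanishes in case (R), and $\tilde N_i=k_m\tilde d_i+c_m\dot d_i$ in case (V). In both cases $\tilde d_i$, $\dot\delta_i$ and $\partial_tr_i(L_i)$ are $O(\sqrt Z)$.

### D.1 Velocity of the Payload

Let $P_i=\int\mu_i\partial_tr_i$ and $\Pi=\mathbf MV+\mathbf B^TP$. From (2) and (3),
$$\dot\Pi=\mathcal W+\mathbf B^T\tilde N+O(|V|\sqrt E).\tag{30}$$
For $0<l\le\min(1,L_1,\dots,L_n)$, put $\omega_i=\int_0^l(1-s/l)w_i\,ds$. Then $|\omega|\le C\sqrt{lE_c}$, and integration by parts gives
$$\dot\omega_i=-(\mathbf BV)_i+\frac1l\int_0^l\partial_tr_i\,ds+O(|\dot\delta_i|).$$
Let $Q_l=\Pi\cdot\mathbf B^+\omega$. Both $|\Pi|\le C(|V|+\sqrt{E_c})$ and $|\Pi|\le C\sqrt E$ hold. With Young's inequality they yield
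$$\dot Q_l\le-\tfrac12V\cdot\mathbf MV+C(E_c/l+Z)+C\sqrt{lE_c}\,\big(|\mathcal W|+|V|\sqrt E\big).\tag{31}$$
The constant is independent of $l$ and of the energy.

### D.2 Large Energies

Let $\langle\cdot\rangle$ be the average over the interval, and let $\hat E=\sup E$. Write $o(1)$ for terms tending to zero as $t_*\to\infty$, with $\bar E$ and $l$ fixed. Then $\langle Z\rangle=o(1)$. All functionals used here are bounded in terms of $\bar E$, so their derivatives have average $o(1)$.

By (11) and (23), $\langle E_i^0\rangle$ and $\langle E_c\rangle$ are at most $C+o(1)$. Since $|\mathcal W|\le C$ and $|V|\sqrt E\le C\hat E$, inequality (31) gives
$$\langle V\cdot\mathbf MV\rangle\le C/l+C\sqrt l\,\hat E+o(1).$$

The translational part $\Pi_1$ of $\Pi$ satisfies $\dot\Pi_1=-\nabla\Phi(\bar x)+\sum\tilde N_i$. Averaging the derivative of $\Pi_1\cdot\nabla\Phi(\bar x)$ gives $\langle|\nabla\Phi(\bar x)|^2\rangle=o(1)$. Since $\bar x$ is bounded in terms of $\bar E$, also $\langle\Phi(\bar x)\rangle=o(1)$.

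The remaining terms of (15) are at most $C(1+Z)$. Altogether,
$$\hat E-1\le\langle E\rangle\le C/l+C\sqrt l\,\hat E+o(1),$$
with $C$ independent of $\bar E$. Choose $l$ with $C\sqrt l\le1/2$, and then $t_*$ large. This proves (i).

### D.3 Bounded Energies

Fix $l$, and let constants depend on $\bar E$. By (30) and $|\dot{\mathcal W}|\le C(|V|+\sqrt Z)$,
$$\frac d{dt}(-\Pi\cdot\mathcal W)\le-\tfrac12|\mathcal W|^2+C(|V|^2+E_c+Z).$$
Together with (31), this shows that $Q_0=Q_l-\vartheta_1\Pi\cdot\mathcal W$ satisfies, for small $\vartheta_1>0$,
$$\dot Q_0\le-c_1(|V|^2+|\mathcal W|^2)+C_1(E_c+Z).$$

Set $\mathcal Q=Q_0+2(C_1+1)\sum_{i\ge1}Q_i$, where $Q_i$ is the functional in (10) for the $i$-th cable. Choose $\vartheta$ there so that $2(C_1+1)\vartheta\|\mathbf B\|^2\le c_1/2$. Then
$$\dot{\mathcal Q}\le-c\big(E_c+|V|^2+|\mathcal W|^2\big)+CZ+C\beta_0X^2,$$
with constants that do not change when $\beta_0$ is reduced.

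By (27), $|\Gamma|^2\le C(|\mathcal W|^2+E_c+Z)$. Also $|d|^2\le C(X^2+Z)$. Proposition 3 now gives
$$cX^2\le E\le C\big(E_c+|V|^2+|\mathcal W|^2+Z\big).$$
For small $\beta_0$ we obtain $\dot{\mathcal Q}\le-cE+CZ$. Finally, $|\mathcal W|\le CX$ and Proposition 3(i) give $|\mathcal Q|\le CE$. ∎

## Appendix E: Proof for Proposition 5

### E.1 Attitude Error Dynamics and Switching

By (19), $J_i\dot e_{\Omega_i}=-k_Re_{R_i}-k_\Omega e_{\Omega_i}$. With the kinematics of $R_{i_d}^TR_i$, this is an autonomous ordinary differential equation. It starts at its equilibrium at each $t_j$, so $R_i=R_{i_d}$ at all times.

Thus $u_i=A_i+\Delta_i$ with $|\Delta_i|\le C\min(1,|\xi_i|)$. The error $\Delta$ is supported in the maneuvers, whose total length is at most two. Since $|\dot x|\le C\sqrt E$, equation (16) gives a constant $C_\Delta$ such that
$$\sqrt{E(t')}\le\sqrt{E(t)}+C_\Delta\quad(t\le t'),\qquad\int_0^\infty D\,dt+\frac{\eta^3}2\,\#\{\text{switches}\}\le C(1+E(0)).\tag{32}$$
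Between switches, $u$ has the form required in Proposition 1(iii). Solutions can therefore be concatenated, and (32) shows that this process ends after finitely many steps. This proves global existence.

If $\mathcal E(0)$ is small, then $\xi_i(0)$ and $\dot\xi_i(0)$ are $O(\sqrt{\mathcal E(0)})$. By (16), $E\le C\mathcal E(0)$ up to the first switch. A switch requires $E\ge U_\nu\ge\eta^3/2$, so none occurs. Hence $\mathcal E(t)\le C\mathcal E(0)$ for all $t$.

We now fix $\beta_0\le\beta_*$ by applying Proposition 4(ii) with the bound $E_{**}=(\sqrt{E_*}+C_\Delta)^2$. This choice does not depend on the initial state.

### E.2 Rigid Mounts

After the last maneuver, $\nu$ is constant and $\Delta=0$. Take any sequence of times tending to infinity, and shift the solution by these times. By (32) and Proposition 1(ii), a subsequence converges on compact intervals to a bounded solution on $[0,\infty)$. The limit satisfies (14) and $u_i=A_i$.

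Since $\int_0^\infty D<\infty$, the limit has $\zeta=0$. Then (13) gives $\dot x=0$. Equation (4) can be written as
$$m_i\ddot x_i=-\tilde N_i-\nabla\Phi(\zeta_i)+\Delta_i,\tag{33}$$
so $\tilde N=0$ as well. The limit therefore has $Z=0$, and by (16) its energy is constant.

Proposition 4(i) shows that this constant is at most $E_*$. Proposition 4(ii) then gives $\dot{\mathcal Q}\le-cE$ with $\mathcal Q$ bounded, which forces $E=0$. Every limit is thus the desired equilibrium, and the stated convergences follow from Proposition 1(ii). Finally, $R_i=R_{i_c}\to I$ and $\Omega_i\to0$, because $x\to x_d$, $\dot x\to0$ and $\zeta\to0$.

### E.3 Viscoelastic Mounts

Let $Q_q=\sum m_i\dot x_i\cdot(\vartheta_2\tilde d_i-\zeta_i)$. By (33),
$$\begin{aligned}\dot Q_q=\sum\Big[&\big(\Delta_i-k_m\tilde d_i-c_m\dot d_i-\nabla\Phi(\zeta_i)\big)\cdot(\vartheta_2\tilde d_i-\zeta_i)\\&+m_i\dot x_i\cdot\big(\vartheta_2(\dot d_i-\dot\delta_i/k_m)-\dot x_i+\zeta_i\big)\Big].\end{aligned}$$
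Use $|\dot\delta_i|\le C|\dot x|$ and take $\vartheta_2>0$ small. When $E\le\bar E$, we obtain
$$\dot Q_q\le-cZ+C(D+|\Delta|^2),\qquad|Q_q|\le CE,\tag{34}$$
with constants depending on $\bar E$.

*Entering a fixed sublevel set.* Let $\mathcal E(0)\le\mathcal E_0$ and $\bar E=(\sqrt{\mathcal E_0}+C_\Delta)^2$. Integrating (34) between switches and using (32) gives $\int_0^\infty(D+Z)\le C(\mathcal E_0)$.

Divide time into consecutive intervals of length $t_*(\bar E)$. At most $C(\mathcal E_0)$ of them meet a maneuver or have $\int(D+Z)>1$. Proposition 4(i) applies to any other interval. By (32), $E\le E_{**}$ from some time $t'\le C(\mathcal E_0)$ onward.

*Lyapunov function for the complete system.* After $t'$, use (34) and Proposition 4(ii) with the bound $E_{**}$. Define
$$\mathcal V=E+a_1(Q_q+a_2\mathcal Q).$$
Choose $a_2>0$ so small that the terms in $Z$ have a nonpositive sum, and then choose $a_1>0$ small. Outside maneuvers,
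$$\tfrac12E\le\mathcal V\le2E,\qquad\dot{\mathcal V}\le-c_*\mathcal V,$$
where $c_*$ is independent of $\mathcal E_0$, $k_i$ and $\beta_i$.

A switch requires $E\ge\eta^3/2$. So a maneuver-free interval after $t'$ that ends in a switch has length at most $c_*^{-1}\log(8E_{**}/\eta^3)$. By (32), the last maneuver ends before a time bounded in terms of $\mathcal E_0$.

Until that time, the quadrotor angular velocities are bounded in terms of $\mathcal E_0$, because the energy and the number of switches are. Afterward $R_i=R_{i_c}$, so $\mathcal E\le CE$. Therefore $\mathcal E(t)\le C(\mathcal E_0)\exp(-c_*t)$. This is (20) whenever $\mathcal E(0)$ exceeds a fixed small threshold.

Below that threshold, E.1 shows that no switch occurs and that $\mathcal E\le C\mathcal E(0)\le E_{**}$. The decay of $\mathcal V$ then holds from $t=1$, which again gives (20). ∎
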